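\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\B{\mathcal{B}}
\def\Var{\operatorname{Var}}

\title{A Short Proof for Finite-sum Coupled Compositional Optimization\\
via Mean and Increment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multi-block-Single-probe Variance Reduction (MSVR) estimator tracks $m$
functions while querying only a few of them per iteration. Jiang et al.\ used it
to find an $\epsilon$-stationary point of $\frac1m\sum_i f_i(g_i(w))$ with
$\O(m\epsilon^{-3})$ samples. Their proof rests on an exact cancellation between
sampled and unsampled blocks. We give a shorter proof, for the same method under
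the same assumptions, that needs no such cancellation. The conditional mean of
the tracking error takes one line to compute. Its variance is at most the
mean-square increment of the estimator, which the analysis has to bound anyway.
The argument covers a whole interval of correction coefficients and the
single-point variant. It also yields the guarantees for normalized steps and for
convex and Polyak-{\L}ojasiewicz (PL) objectives.
\end{abstract}

\section{Introduction}
We study Finite-sum Coupled Compositional Optimization (FCCO)~\citep{sox}:
\begin{equation}\label{problem}
\min_{w\in\R^d}F(w):=\frac1m\sum_{i=1}^m f_i(g_i(w)).
\end{equation}
Each $f_i:\R^k\to\R$ is known, while $g_i:\R^d\to\R^k$ and its derivative are seen
only through noisy values $g_i(w;\xi)$ and $\nabla g_i(w;\xi)$. An algorithm keeps
an estimate $u^i$ of every $g_i(w)$, but in iteration $t$ it may refresh only a set
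$\B_t$ of $B$ blocks. We write $p=B/m$.

The MSVR estimator~\citep{msvr22,msvr26} updates these estimates by
\begin{equation}\label{msvr}
u_t^i=u_{t-1}^i+\mathbf 1\{i\in\B_t\}\,d_t^i,\qquad
d_t^i=\beta_t\big(g_i(w_t;\xi_t^i)-u_{t-1}^i\big)+\gamma_t\delta_t^i,
\end{equation}
where $\delta_t^i=g_i(w_t;\xi_t^i)-g_i(w_{t-1};\xi_t^i)$ and
\begin{equation}\label{gamma}
\gamma_t=\frac{1-p}{p(1-\beta_t)}+1-\beta_t .
\end{equation}
The method MSVRM-v2 combines it with a STORM gradient estimator~\citep{storm},
with momentum parameter $\alpha_t$ and step size $\eta_t$. The main theorem of
\citet[Theorem~3]{msvr26} states that this method reaches an $\epsilon$-stationary
point with $\O(m\epsilon^{-3})$ samples, for parameters of the orders
\begin{equation}\label{orders}
\eta_t=\O\big(p^{2/3}(a+t)^{-1/3}\big),\quad
\alpha_{t+1}=\O(\eta_t^2/p),\quad
\beta_{t+1}=\O(\eta_t^2/p^2),\quad a=\O(1/p).
\end{equation}

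The key lemma in their proof expands the squared error of a sampled block into four
terms and expands that of an unsampled block separately. The value~\eqref{gamma} is
chosen so that two cross terms cancel. A second lemma bounds the increment
$u_t-u_{t-1}$, which enters the error of the gradient estimator. A third repeats
the expansion, with five terms, for a single-point variant. We ask:
\emph{Can the theorem be proved without these expansions and without the cancellation?}

It can, because the increment bound already does most of the work. Given the past,
the error of $u_t$ and the increment $u_t-u_{t-1}$ differ by a known vector, so they
have the same variance. Only the mean of the error remains, and that is a linear
computation. Our contributions are as follows.
\begin{itemize}
\item We replace the three lemmas by one short argument (Lemma~\ref{lem:u}). It
applies whenever $p(\beta_t+\gamma_t)$ is within $\sqrt{\beta_t}$ of $1$.
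\item We prove the main theorem, with explicit constants and no logarithmic factor,
for a schedule satisfying~\eqref{orders} (Theorem~\ref{thm:main}). The whole proof
consists of Sections~\ref{sec:mean} and~\ref{sec:method} and
Appendix~\ref{app:main}, and it invokes no outside lemma.
\item From the same recursion we derive Theorems~4 and~8 of \citet{msvr26}, on
normalized steps and on convex and PL objectives (Theorems~\ref{thm:norm}
and~\ref{thm:pl}).
\end{itemize}
Table~\ref{tab} compares the two proofs. The algorithm and the rates are due to
Jiang et al. We do not treat their other methods, MSVRM-v1 and MSVRM-v3.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of the main theorem.}\label{tab}
\begin{tabular}{lll}
\toprule
 & \citet{msvr26} & This paper\\
\midrule
Error of $u_t$ & two expansions, exact cancellation & mean, plus the increment bound\\
Single-point variant & separate expansion & one more term in the mean\\
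Coefficient $\gamma_t$ & the value~\eqref{gamma} & an interval containing~\eqref{gamma}\\
Average over $\B_t$ & mini-batch variance bound & Jensen's inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We recall the work closest to ours and say which of its ideas we use.

\subsection{Variance Reduction Techniques}
Recursive gradient estimators were introduced with SARAH~\citep{sarah}.
SPIDER~\citep{spider} used one to obtain the complexity $\O(\epsilon^{-3})$, which is
optimal under average smoothness~\citep{lower}, and STORM~\citep{storm} dispensed
with large batches. Our treatment of the gradient estimator, including the weighting
of its error by the inverse step size, is the STORM argument. The descent inequality
is used in the form popularized by \citet{page}, and our handling of normalized
steps follows \citet{nigt}. Recently, \citet{geom} removed the logarithm from the
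STORM rate with a constant step size and a slowly increasing $1/\alpha_t$. We use a
growth condition of the same kind, but keep the relation
$\alpha_{t+1}\propto\eta_t^2$ of~\eqref{orders}.

The nearest precedent for our viewpoint is DASHA-PP~\citep{dasha}, a distributed
method with partial participation. Its local gradient estimator has the
form~\eqref{msvr} with $\gamma_t=1/p-\beta_t$, and its analysis also separates mean
from variance. That work has no outer functions. What we add is that the mean may be
slightly biased, which admits both~\eqref{gamma} and the single-point variant, and
that in FCCO the variance needs no estimate of its own.

\subsection{Stochastic Compositional Optimization Problems}
\paragraph{One inner function.} \citet{scgd} tracked the inner function by a moving
average. \citet{nasa} reached the complexity $\O(\epsilon^{-4})$ on a single time
scale, and \citet{civr} reached $\O(\epsilon^{-3})$ by variance reduction.

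\paragraph{FCCO.} Block-wise moving averages give $\O(m\epsilon^{-4})$~\citep{sox},
which \citet{msvr22,msvr26} improved with MSVR. Both versions use the cancellation
described above, and work on non-smooth FCCO builds on the resulting
recursion~\citep{hu,chen}. We know of no other proof of their theorem. From their
analysis we keep the increment bound, the point at which the gradient estimator is
compared, and the stage-wise scheme. Everything we need is proved again below.

\section{Multi-block-Single-probe Estimator Revisited}
Here we bound the error of~\eqref{msvr} along any sequence $w_t$ that is determined
by the past.

\subsection{Notations and Assumptions}
We regard $\nabla g_i$ as a $d\times k$ matrix with the operator norm. Vectors with
$m$ blocks, such as $u_t$, $d_t$, $\delta_t$ and $g(w)=(g_1(w),\dots,g_m(w))$, carry
the \emph{averaged} norm $\|u\|^2=\frac1m\sum_i\|u^i\|^2$. A random point $w$ is
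$\epsilon$-stationary if $\E\|\nabla F(w)\|\le\epsilon$, and sample complexity counts
oracle queries. The assumptions are those of \citet{msvr26}.

\begin{ass}\label{a1}
The maps $f_i,\nabla f_i,g_i,\nabla g_i$ are Lipschitz with constants
$C_f,L_f,C_g,L_g$, respectively, and $F_*=\inf F>-\infty$.
\end{ass}
\begin{ass}\label{a2}
The values $g_i(w;\xi)$ and $\nabla g_i(w;\xi)$ are unbiased for $g_i(w)$ and
$\nabla g_i(w)$, and each has mean-square error at most $\sigma^2$.
\end{ass}
\begin{ass}\label{a3}
For all $w,w'$, we have $\E\|g_i(w;\xi)-g_i(w';\xi)\|^2\le C_g^2\|w-w'\|^2$ and
$\E\|\nabla g_i(w;\xi)-\nabla g_i(w';\xi)\|^2\le L_g^2\|w-w'\|^2$.
\end{ass}
They are in force throughout. We collect the constants into
\[
K=1+C_g+L_g+\sigma,\qquad L=2K(1+C_f+L_f).
\]
Then $\E\|\nabla g_i(w;\xi)\|^2\le K^2$ and $\|\nabla F\|\le C_fC_g\le L/2$. Also,
$\nabla F$ is Lipschitz with constant $C_fL_g+C_g^2L_f\le KL/2$.

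The set $\B_t$ and the family $(\xi_t^i)_{i\le m}$ are independent of each other and
of the past, with $|\B_t|=B$ and $\Pr(i\in\B_t)=p$ for every $i$. Samples of blocks
outside $\B_t$ are never queried. We write $\E_t$ for the expectation given everything
before these draws, including $w_t$, and $\Var_t(X)=\E_t\|X-\E_tX\|^2$.

\subsection{Variance Reduction via Mean and Increment}\label{sec:mean}
Both estimators are handled by one elementary fact. If $\E_tX=(1-\rho)e+b$ with
$0<\rho\le1$, then convexity of the squared norm gives
\begin{equation}\label{basic}
\E_t\|X\|^2=\big\|(1-\rho)e+\rho\,(b/\rho)\big\|^2+\Var_t(X)
\le(1-\rho)\|e\|^2+\|b\|^2/\rho+\Var_t(X).
\end{equation}
Of the parameters we require only that
\begin{equation}\label{window}
0<\beta_t\le1/16,\qquad |p(\beta_t+\gamma_t)-1|\le\sqrt{\beta_t}.
\end{equation}
In particular $\gamma_t>0$ and $p(\beta_t+\gamma_t)\le5/4$. The value~\eqref{gamma}
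qualifies, because it gives
$p(\beta_t+\gamma_t)-1=(1-p)\beta_t/(1-\beta_t)\in[0,2\beta_t]$.

\medskip\noindent\textbf{Analysis:}
Write $\beta,\gamma$ for $\beta_t,\gamma_t$, and let
\[
e_t=u_t-g(w_t),\quad h=g(w_t)-g(w_{t-1}),\quad r=\|w_t-w_{t-1}\|,\quad
n^i=g_i(w_t;\xi^i_t)-g_i(w_t).
\]
Then $d_t=\beta(n-e_{t-1})+(\beta h+\gamma\delta_t)$, where $\E_tn=0$,
$\E_t\delta_t=h$, and $\|h\|^2,\ \E_t\|\delta_t\|^2\le K^2r^2$. Each block moves with
probability $p$, so the increment and the mean error satisfy
\begin{align}
\E_t\|u_t-u_{t-1}\|^2&=p\,\E_t\|d_t\|^2
\le2p\beta^2\big(\sigma^2+\|e_{t-1}\|^2\big)+2p(\beta+\gamma)^2K^2r^2,\label{incr}\\
\E_te_t&=e_{t-1}-h+p\,\E_td_t
=(1-p\beta)e_{t-1}+\underbrace{\big(p(\beta+\gamma)-1\big)h}_{b}.\label{mean}
\end{align}
By~\eqref{window}, we have $2p(\beta+\gamma)^2\le4/p$ and $\|b\|\le\sqrt\beta Kr$.
Moreover,
\[
\Var_t(e_t)=\Var_t(u_t-u_{t-1})\le\E_t\|u_t-u_{t-1}\|^2 .
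\]
Applying~\eqref{basic} with $\rho=p\beta$ and taking expectations proves the
following lemma.

\begin{lemma}\label{lem:u}
Let $U_t=\E\|u_t-g(w_t)\|^2$, $S_t=\E\|u_t-u_{t-1}\|^2$ and
$W_t=\E\|w_t-w_{t-1}\|^2$. Under~\eqref{window},
\begin{align}
S_t&\le2p\beta_t^2(\sigma^2+U_{t-1})+4K^2W_t/p,\label{S}\\
U_t&\le(1-p\beta_t)U_{t-1}+K^2W_t/p+S_t.\label{U}
\end{align}
\end{lemma}
\textbf{Remark:} Equation~\eqref{mean} explains the correction term. A block that is
refreshed with probability $p$ keeps up with its target if it then moves about $1/p$
times as far. The plain weight $\gamma_t=m/B$ therefore works as well
as~\eqref{gamma}.

\subsection{The Single-Point Variant}
MSVR-SP uses $\delta_t^i=\nabla g_i(w_t;\xi_t^i)^\top(w_t-w_{t-1})$
in~\eqref{msvr}. We still have $\E_t\|\delta_t\|^2\le K^2r^2$, so~\eqref{incr} is
unchanged. In~\eqref{mean}, the bias $b$ gains the term $p\gamma(\E_t\delta_t-h)$,
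whose norm is at most $\frac54\cdot\frac12L_gr^2$ by Taylor's theorem. If
$r\le\sqrt\beta$, then again $\|b\|\le\sqrt\beta(C_g+L_g)r\le\sqrt\beta Kr$. Hence
\emph{Lemma~\ref{lem:u} holds for MSVR-SP whenever
$\|w_t-w_{t-1}\|\le\sqrt{\beta_t}$.}

\section{MSVR Estimator for Non-convex FCCO}
We now add the gradient estimator and show that the pair obeys a single recursion.

\subsection{The Method and Its Error Recursion}\label{sec:method}
For $x=(w,u)$, with $\|x\|^2=\|w\|^2+\|u\|^2$, define
\[
G_t(x)=\frac1B\sum_{i\in\B_t}\nabla g_i(w;\xi_t^i)\nabla f_i(u^i),\qquad
G(x)=\E\,G_t(x)=\frac1m\sum_{i=1}^m\nabla g_i(w)\nabla f_i(u^i).
\]
Thus $\nabla F(w)=G(w,g(w))$. With $x_t=(w_t,u_{t-1})$, the gradient estimator of
MSVRM-v2 is
\begin{equation}\label{z}
z_t=(1-\alpha_t)z_{t-1}+\alpha_tG_t(x_{t-1})+\big(G_t(x_t)-G_t(x_{t-1})\big).
\end{equation}
Algorithm~\ref{alg} states the method. With MSVR, the direction is $v_t=z_t$. With
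MSVR-SP, as in \citet{msvr26}, $v_t$ is the projection of $z_t$ onto the ball of
radius $C_fC_g$ about the origin. That ball contains $\nabla F(w_t)$, so in both
cases $\|v_t-\nabla F(w_t)\|\le\|z_t-\nabla F(w_t)\|$.

\begin{algorithm}[t]
\caption{MSVRM-v2 \citep{msvr26}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, the parameters, and $(w_1,u_1,z_1)$. Put $u_0=u_1$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE $w_{t+1}=w_t-\eta_tv_t$
\STATE Draw $\B_{t+1}$ and its samples; form $u_{t+1}$ by~\eqref{msvr} and $z_{t+1}$ by~\eqref{z}
\ENDFOR
\STATE \textbf{Output:} $(w_\tau,u_\tau,z_\tau)$, with $\tau$ uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Analysis:}
The $i$-th summand of $G_t(x)$ has second moment at most $K^2C_f^2$. Changing one
factor at a time, its difference at $x$ and $x'$ has second moment at most
$2C_f^2L_g^2\|w-w'\|^2+2K^2L_f^2\|u^i-u'^i\|^2$. Jensen's inequality over
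$i\in\B_t$ gives
\begin{equation}\label{G}
\E\|G_t(x)\|^2\le L^2/2,\qquad \E\|G_t(x)-G_t(x')\|^2\le L^2\|x-x'\|^2/2 .
\end{equation}
In particular, $G$ is $(L/\sqrt2)$-Lipschitz. The points $x_t$ and $x_{t-1}$ are known
before the draws of iteration $t$. Hence~\eqref{z} and~\eqref{G} yield
\[
\E_t[z_t-G(x_t)]=(1-\alpha_t)\big(z_{t-1}-G(x_{t-1})\big),\qquad
\Var_t(z_t)\le L^2\big(\alpha_t^2+\|x_t-x_{t-1}\|^2\big).
\]
By~\eqref{basic} with $b=0$, the quantity $Z_t=\E\|z_t-G(x_t)\|^2/L^2$ satisfies
\begin{equation}\label{Z}
Z_t\le(1-\alpha_t)Z_{t-1}+\alpha_t^2+W_t+S_{t-1}.
\end{equation}

Let $V_t=Z_t+2S_t+U_t$. Passing from $z_t$ to $\nabla F(w_t)$ through $G(x_t)$ and
$G(w_t,u_t)$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{err}
\E\|z_t-\nabla F(w_t)\|^2\le L^2\Big(\sqrt{Z_t}+\sqrt{S_t/2}+\sqrt{U_t/2}\Big)^2
\le2L^2V_t .
\end{equation}
Now take $\alpha_t=p\beta_t$. Adding~\eqref{U}, \eqref{Z} and $2S_t$, we get
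\[
V_t\le(1-\alpha_t)(Z_{t-1}+U_{t-1})+S_{t-1}+\alpha_t^2+2K^2W_t/p+3S_t .
\]
By~\eqref{S} and $6\beta_t\le1/2$, the last term is at most
$\frac{\alpha_t}2U_{t-1}+(6\sigma^2\alpha_t^2+12K^2W_t)/p$. Since also
$S_{t-1}\le(1-\alpha_t/2)\,2S_{t-1}$, we have proved the following.

\begin{lemma}\label{lem:V}
If $t\ge2$, Lemma~\ref{lem:u} applies, and $\alpha_t=p\beta_t$, then
\begin{equation}\label{V}
V_t\le\Big(1-\frac{\alpha_t}2\Big)V_{t-1}+\frac{14K^2}{p}\big(\alpha_t^2+W_t\big).
\end{equation}
\end{lemma}
\textbf{Remark:} This is the error recursion of ordinary STORM, with its two noise
terms multiplied by $1/p$. Blocks and composition play no further part in the proof
of the main theorem.

\subsection{Sample Complexity}
Let $\Delta=F(w_1)-F_*$. Below, $\O(\cdot)$ hides only $K$, $L$, $\Delta$ and the
initial error $V_1$, and any initialization is allowed. For example, $z_1=0$ and one
sample per block for $u_1$ give $V_1\le\sigma^2+1$ at a cost of $m$ queries. We
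generate all parameters from one sequence $s_t$:
\begin{equation}\label{param}
\eta_t=cps_t,\qquad\beta_{t+1}=s_t^2,\qquad\alpha_{t+1}=ps_t^2,\qquad
c=\frac1{22KL}.
\end{equation}
In every theorem, the estimator may be MSVR or MSVR-SP, and $\gamma_t$ may
be~\eqref{gamma} or any other value allowed by~\eqref{window}.

\begin{thm}\label{thm:main}
Let $a=64/p$, $y_t=p(a+t)$ and $s_t=\max\{2y_t^{-1/2},\,y_T^{-1/3}\}$. Then the
parameters~\eqref{param} satisfy~\eqref{orders}, and under
Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg} ensures
\[
\E\|\nabla F(w_\tau)\|^2\le
\big(44KL\Delta+64L^2V_1+672K^2L^2\big)\frac{(64+pT)^{1/3}}{pT}.
\]
Hence, for $\epsilon\le1$, it finds an $\epsilon$-stationary point in
$\O\big(m/(B\epsilon^{3})\big)$ iterations, with sample complexity
$\O(m\epsilon^{-3})$.
\end{thm}
\textbf{Remark:} The proof in \citet{msvr26} uses a schedule of the form
$s_t=y_t^{-1/3}$, which does not depend on $T$. Its bound contains a factor
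$\ln(1+T)$ that their statement omits. Our proof covers that schedule too, with $672$
replaced by $224\ln(1+pT/64)$. We do not claim that the logarithm can be removed
for it.

\medskip
With normalized steps, no problem constant needs to be known. The next theorem uses
the parameters of \citet[Theorem~4]{msvr26}, with $\alpha_t$ capped at $1$.

\begin{thm}\label{thm:norm}
Let $\B_t$ be uniform among sets of size $B$, and let the $\xi_t^i$ be independent
across blocks. For $T\ge64/p$, take $\beta_t=\beta=(pT)^{-2/3}$,
$\alpha_t=\min\{1,B\beta\}$, $\eta_t=\eta=p\beta$ and $v_t=z_t/\|z_t\|$, where
$0/0=0$. Under Assumptions~\ref{a1}--\ref{a3},
$\E\|\nabla F(w_\tau)\|=\O\big((pT)^{-1/3}\big)$, so the sample complexity is
$\O(m\epsilon^{-3})$.
\end{thm}
\textbf{Remark:} The original proof uses an initial batch that grows with $T$, and
ours needs none. Their theorem also gives $\O(\epsilon^{-3})$ when every
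$\nabla f_i$ is linear. Appendix~\ref{app:norm} covers that case for
$B=\O(1/\epsilon)$.

\section{Rates for Convex and PL Objectives}
A function $H$ is $\mu$-PL if $2\mu(H-\inf H)\le\|\nabla H\|^2$ everywhere. Every
differentiable $\mu$-strongly convex function has this property. To treat both cases
together, let $w^\circ$ be the starting point, and for $\lambda\in[0,1]$ put
\[
H(w)=F(w)+\tfrac\lambda2\|w-w^\circ\|^2 .
\]
The stage-wise method runs Algorithm~\ref{alg} with direction
$v_t+\lambda(w_t-w^\circ)$, and starts each stage from the output of the one before.
Stage $j=0,1,\dots$ uses~\eqref{param} with
\[
s_t\equiv s=2^{-j/2}/4,\qquad
T=T_j=\Big\lceil\frac8p\Big(\frac1{c\mu s}+\frac8{s^2}\Big)\Big\rceil .
\]

\begin{thm}\label{thm:pl}
Under Assumptions~\ref{a1}--\ref{a3}, if $H$ is $\mu$-PL, the stage-wise method
reaches $\E H(w)-\inf H\le\epsilon$ with
$\O\big(m\mu^{-1}\epsilon^{-1}+m\mu^{-3/2}\epsilon^{-1/2}\big)$ queries after
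initialization. Consequently, $\E F(w)-F_*\le\epsilon$ is reached with
\begin{itemize}
\item $\O(m\mu^{-1}\epsilon^{-1})$ queries, if $F$ is $\mu$-PL and $\epsilon\le\mu$;
\item $\O(mD^3\epsilon^{-2})$ queries, if $F$ is convex with a minimizer within
distance $D\ge1$ of $w^\circ$, and $\epsilon\le1$.
\end{itemize}
\end{thm}
\textbf{Remark:} The proof of Theorem~8 in \citet{msvr26} also assumes
$\epsilon\le\mu$ in the first case and a bounded minimizer in the second.

\section{Conclusion}
The convergence of MSVRM-v2 follows from two properties of the MSVR estimator: its
error contracts in conditional mean up to a small bias, and its increments are small.
Neither depends on the exact value of the correction coefficient. Together they reduce
FCCO to the error recursion of STORM, with the noise multiplied by $m/B$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Consider first any positive numbers $s_0,\dots,s_T$ with
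\begin{equation}\label{slow}
s_t\le1/4,\qquad s_t^{-2}-s_{t-1}^{-2}\le p/4 .
\end{equation}
Then $\beta_{t+1}\le1/16$, and for MSVR-SP we have
$\|w_{t+1}-w_t\|\le\eta_tL/2\le s_t=\sqrt{\beta_{t+1}}$. So Lemma~\ref{lem:V}
applies. By induction, \eqref{err} and~\eqref{V} show that all second moments below
are finite.

\paragraph{Tracking.} Dividing the second condition in~\eqref{slow} by
$1/s_t+1/s_{t-1}$ gives $1/s_t\le1/s_{t-1}+ps_t/4$. Since
$W_{t+1}=\eta_t^2\,\E\|v_t\|^2$, inequality~\eqref{V} at time $t+1$, divided by $s_t$,
gives
\[
\frac{V_{t+1}}{s_t}\le\frac{V_t}{s_{t-1}}-\frac{ps_t}4V_t
+14K^2ps_t\big(s_t^2+c^2\E\|v_t\|^2\big).
\]
Sum over $t=1,\dots,T$ and multiply by $4c$:
\begin{equation}\label{sumV}
\sum_t\eta_tV_t\le\frac{4cV_1}{s_0}+56K^2\sum_t\eta_t\big(s_t^2+c^2\E\|v_t\|^2\big).
\end{equation}

\paragraph{Descent.} The gradient of $F$ is $KL$-Lipschitz and $KL\eta_t\le1/2$, so
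\begin{align*}
F(w_{t+1})-F(w_t)&\le-\eta_t\langle\nabla F(w_t),v_t\rangle+\tfrac{\eta_t}4\|v_t\|^2\\
&=\tfrac{\eta_t}2\Big(\|v_t-\nabla F(w_t)\|^2-\|\nabla F(w_t)\|^2-\tfrac12\|v_t\|^2\Big).
\end{align*}
Summing and using~\eqref{err}, we obtain
\begin{equation}\label{sumF}
\sum_t\eta_t\Big(\E\|\nabla F(w_t)\|^2+\tfrac12\E\|v_t\|^2\Big)
\le2\Delta+2L^2\sum_t\eta_tV_t .
\end{equation}
Add $4L^2$ times~\eqref{sumV} to~\eqref{sumF}. The terms in $v_t$ can be dropped,
because $224K^2L^2c^2\le1/2$. With $R_t=\E\|\nabla F(w_t)\|^2+2L^2V_t$, this leaves
\begin{equation}\label{master}
\sum_t\eta_tR_t\le2\Delta+\frac{16cL^2V_1}{s_0}+224K^2L^2\sum_t\eta_ts_t^2 .
\end{equation}

\paragraph{The schedule.} In the theorem, $y_t=64+pt$ and
$s_t^{-2}=\min\{y_t/4,\,y_T^{2/3}\}$. Hence $s_0=1/4$ and~\eqref{slow} holds. Since
$y_t\ge64$, we have $y_T^{-1/3}\le s_t\le y_t^{-1/3}$. The upper bound gives
$\eta_t\le cp^{2/3}(a+t)^{-1/3}$, and the rest of~\eqref{orders} is immediate
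from~\eqref{param}. Finally,
\[
\sum_{t=1}^Tps_t^3\le\int_{64}^\infty8y^{-3/2}\,dy+\frac{pT}{y_T}\le3 .
\]
Insert this and $\eta_t\ge cp\,y_T^{-1/3}$ into~\eqref{master} to get the stated
bound. It is $\O((pT)^{-2/3})$ for $pT\ge1$, and each iteration makes $\O(B)$ queries.
Jensen's inequality then gives the sample complexity.

For the schedule $s_t=y_t^{-1/3}$ of the remark, \eqref{slow} holds because $y^{2/3}$
has slope at most $1/6$ for $y\ge64$. The only other change is that
$\sum_tps_t^3\le\ln(y_T/64)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
For independent random vectors $Y_1,\dots,Y_m$ and an independent uniform set $\B$ of
size $B$,
\[
\Var\Big(\frac1B\sum_{i\in\B}Y_i\Big)\le\frac1{Bm}\sum_{i=1}^m\E\|Y_i\|^2 .
\]
To see this, subtract $\frac1m\sum_j\E Y_j$ from every $Y_i$, which does not increase
the right side, and expand the square. The diagonal terms give the right side. The
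others add up to a nonnegative multiple of
$\sum_{i\ne j}\langle\E Y_i,\E Y_j\rangle=-\sum_i\|\E Y_i\|^2\le0$. Using this bound in
place of Jensen's inequality sharpens~\eqref{Z}, for $\alpha_t=\alpha$, to
\begin{equation}\label{ZB}
Z_t\le(1-\alpha)Z_{t-1}+(\alpha^2+W_t+S_{t-1})/B .
\end{equation}

\paragraph{General $\nabla f_i$.} We have $\beta\le1/16$ and
$\|w_t-w_{t-1}\|\le\eta\le\sqrt\beta$, so Lemma~\ref{lem:u} applies to both estimators.
Since $\alpha^2/B\le\alpha\beta$ and $\alpha\ge p\beta$, inequality~\eqref{ZB} shows
that $Z_t'=\max\{Z_t-\beta,0\}$ satisfies~\eqref{Z} with $p\beta=\eta$ in place of
$\alpha_t$. The proof of Lemma~\ref{lem:V} therefore applies to $V_t'=Z_t'+2S_t+U_t$.
It gives $V_t'\le(1-\eta/2)V_{t-1}'+28K^2\eta\beta$, and so
\[
V_t\le V'_t+\beta\le(1-\eta/2)^{t-1}V_1+57K^2\beta .
\]
Take square roots, using $\sqrt{1-\eta/2}\le1-\eta/4$ and~\eqref{err}:
\[
\bar e:=\frac1T\sum_{t=1}^T\E\|z_t-\nabla F(w_t)\|
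\le\frac{4L\sqrt{2V_1}}{\eta T}+11KL\sqrt\beta .
\]
The normalized direction satisfies
$\langle\nabla F(w_t),v_t\rangle\ge\|\nabla F(w_t)\|-2\|z_t-\nabla F(w_t)\|$. Summing
the smoothness inequality for $F$ thus gives
\begin{equation}\label{ndesc}
\E\|\nabla F(w_\tau)\|\le\frac\Delta{\eta T}+2\bar e+\frac{KL\eta}4 .
\end{equation}
The claim follows, because $\eta\le1/(\eta T)=\sqrt\beta=(pT)^{-1/3}$.
\hfill$\square$

\paragraph{Linear $\nabla f_i$.} Assumption~\ref{a1} makes $\nabla f_i$ bounded, so a
linear (or affine) $\nabla f_i$ is constant. Then $G_t$ does not depend on $u$, so
$G(x_t)=\nabla F(w_t)$, the term $S_{t-1}$ drops out of~\eqref{ZB}, and
$u_1,\beta_t,\gamma_t$ are irrelevant. Take $\alpha=\eta=B^{1/3}T^{-2/3}$, as in
\citet{msvr26}, with $T\ge B^2$. Then $Z_t\le(1-\eta)^{t-1}Z_1+2\eta/B$, and hence
$\bar e\le2L\sqrt{Z_1}/(\eta T)+L\sqrt{2\eta/B}$. Since
$\eta\le1/(\eta T)=\sqrt{\eta/B}=(BT)^{-1/3}$, inequality~\eqref{ndesc} gives
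$\E\|\nabla F(w_\tau)\|=\O((BT)^{-1/3})$. The sample complexity is
$\O(\epsilon^{-3}+B^3)$.

\section{Proof of Theorem~\ref{thm:pl}}
We first check that~\eqref{master} holds in each stage with $H$ in place of $F$. The
gradient of $H$ is $KL$-Lipschitz, since $KL/2+1\le KL$. The new direction differs from
$\nabla H(w_t)$ by $v_t-\nabla F(w_t)$, as before. A constant $s\le1/4$
satisfies~\eqref{slow}. For MSVR-SP, the vector $q_t=\lambda(w_t-w^\circ)$ obeys
$q_{t+1}=(1-\lambda\eta_t)q_t-\lambda\eta_tv_t$. Hence $\|q_t\|\le L/2$ in all stages,
and each step has length at most $\eta_tL\le s$, as required.

Let $Q_j$ be the value of $R_1$ in stage $j$. By the PL condition, the expected initial
gap of that stage satisfies $2\Delta\le Q_j/\mu$. Also $2L^2V_1\le Q_j$.
Dividing~\eqref{master} by $cpsT_j$ gives
\[
\frac1{T_j}\sum_tR_t\le\frac{Q_j}{pT_j}\Big(\frac1{c\mu s}+\frac8{s^2}\Big)
+224K^2L^2s^2\le\frac{Q_j}8+14K^2L^2\,2^{-j}.
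\]
A restart from time $t$ sets $u_0=u_1$. This replaces $S_t$ by $0$ and $Z_t$ by at most
$2Z_t+S_t$, so it at most doubles $R_t$. Thus
$Q_{j+1}\le Q_j/4+28K^2L^2\,2^{-j}$, and by induction $Q_j\le M2^{-j}$ with
$M=\max\{Q_0,112K^2L^2\}=\O(1)$.

After $J$ stages, the PL condition gives $\E H(w)-\inf H\le M2^{-J}/(2\mu)$. Take the
least $J\ge0$ for which this is at most $\epsilon$. Then either no stage is run, or
$2^J\le M/(\mu\epsilon)$ and the number of queries is
\[
\O\Big(B\sum_{j<J}T_j\Big)=\O\big(m2^J+m2^{J/2}/\mu\big)
=\O\big(m\mu^{-1}\epsilon^{-1}+m\mu^{-3/2}\epsilon^{-1/2}\big).
\]
If $F$ is $\mu$-PL, take $\lambda=0$. The first term dominates when $\epsilon\le\mu$.
If $F$ is convex, take $\lambda=\mu=\epsilon/D^2$. Then $H$ is $\mu$-strongly convex,
$F\le H$ and $\inf H\le F_*+\epsilon/2$. It suffices to minimize $H$ to accuracy
$\epsilon/2$, which costs $\O(mD^3\epsilon^{-2})$ queries. \hfill$\square$

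\end{document}
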